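\documentclass[12pt,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\def\R{\mathbb{R}}

\begin{document}
\title[U-Statistic Processes without a Dependence Model]{Two-Sample U-Statistic Processes without a Dependence Model: Sharp Conditions on the Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many change-point tests are based on a two-sample U-statistic process. We ask for which kernels its limit theory follows from that of partial sums. In place of a model, we assume that the maximal centered partial sum of every bounded measurable function of the data is $O_P(d_n)$, where $d_n\to\infty$ and $d_n=o(n)$. For data in $[0,1]^d$ and kernels with $r$ arguments, Hoeffding's linear approximation then holds, uniformly in the split point, whenever the H\"older smoothness of the kernel exceeds $d(r-1)/(2r)$. Below this threshold it can fail, even for stationary data whose partial sums converge to fractional Brownian motion. For identically distributed real data and bounded kernels $h(x,y)$, uniformly bounded $q$-variation in one argument suffices if $q<4$, but not if $q>4$. For continuous kernels $h(x,y)$ on the cube, with centering by the uniform distribution, we give necessary and sufficient conditions for the linear approximation, and for a remainder of order $d_n^2$, to hold for all such data.
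\end{abstract}
\maketitle

\section{Introduction}

This paper is concerned with the two-sample U-statistic process
\begin{equation}\label{eq:U}
 U_n(\lambda)=\sum_{i=1}^{[n\lambda]}\sum_{j=[n\lambda]+1}^n h(X_i,X_j),\qquad 0\le\lambda\le1,
\end{equation}
and its analogues of higher degree, for data whose dependence structure is left unspecified. We ask for which kernels $h$ a limit theorem for partial sums automatically yields a limit theorem for $U_n$.

The maximum of \eqref{eq:U} is a standard change-point statistic, and robust tests such as the Wilcoxon test correspond to bounded kernels. The decomposition of Hoeffding (1948) splits the centered process into two partial sums and a degenerate remainder. The difficulty lies in the remainder, which has mostly been estimated one model at a time. Cs\"org\H{o} and Horv\'ath (1988) treated independent data, and Dehling, Fried, Garc\'ia and Wendler (2015) treated functionals of absolutely regular sequences. For one-sample statistics, see Yoshihara (1976), Dehling and Wendler (2010) and Giraudo (2026) under mixing conditions, and Dehling and Taqqu (1989), Hsing and Wu (2004) and L\'evy-Leduc et al.\ (2011) under long-range dependence.

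Our starting point is the work of Dehling, Rooch and Wendler (2017) on functions of long-range dependent Gaussian sequences. They study \eqref{eq:U} in two ways. One needs absolutely summable normalized Hermite coefficients, and the other needs bounded variation in each argument. Neither estimate of the remainder examines how the two samples depend on each other: the first separates them by the Cauchy--Schwarz inequality, the second by integration by parts. This suggests that the Gaussian model may be dispensable. The closest earlier results in this direction are those of Beutner and Z\"ahle (2014), who derive limit theorems for real data from weak convergence of the empirical process under variation conditions, and those of Leucht and Neumann (2013) and Denker and Gordin (2014), who use Mercer expansions and projective tensor products. These papers give sufficient conditions.

In this work, the model is replaced by the assumption that
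\[
 \max_{k\le n}\Big|\sum_{i=1}^k\Big(f(X_i)-\int f\,dF\Big)\Big|=O_P(d_n)
\]
for each bounded measurable $f$, where $d_n\to\infty$ and $d_n=o(n)$. No stationarity, mixing, moment bound or uniformity in $f$ is assumed. Any functional limit theorem for bounded measurable functions implies this condition, whether the limit is Brownian, Hermite or stable.

We prove that for data in $[0,1]^d$ the remainder of \eqref{eq:U} is then negligible for every kernel of H\"older smoothness $s>d/4$, and that $d/4$ cannot be lowered. For kernels with $r$ arguments the threshold is $d(r-1)/(2r)$. If the partial sums are of order $d_n$ in $L^p$, $p\ge2$, it drops to
\[
 \frac{(r-1)d}{p+2(r-1)}.
\]
The counterexamples are stationary and long-range dependent. For identically distributed real data we also allow discontinuous kernels, and find that the critical index for $q$-variation is $q=4$. Finally, for continuous kernels $h(x,y)$ on the cube and uniform $F$, we characterize those whose remainder is always negligible, and those whose remainder is always of order $d_n^2$. The latter are exactly the inner products of two bounded Hilbert space valued functions.

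Two restrictions should be kept in mind. Our kernels are bounded, and our assumption excludes processes, such as chaotic maps, whose limit theorems hold only for regular observables. Also, the thresholds refer to the class of all processes satisfying the assumption. Within a particular model, rougher kernels may be admissible.

\section{Definitions and Main Results}

\subsection{Two-sample U-statistic processes}
Let $S$ be a measurable space, $F$ a probability measure on $S$, and $X_1,X_2,\ldots$ arbitrary $S$-valued random variables. We write $\mu(f)=\int f\,d\mu$. Throughout, $d_n\to\infty$ and $\delta_n:=d_n/n\to0$. For bounded measurable $f:S\to\R$, put
\[
 W_n(f,\lambda)=\frac1{d_n}\sum_{i=1}^{[n\lambda]}\big(f(X_i)-F(f)\big),\qquad
 M_n(f)=\sup_{0\le\lambda\le1}|W_n(f,\lambda)|.
\]

\begin{defn}
Condition (C) holds if $M_n(f)=O_P(1)$ for every bounded measurable $f$. For $p\ge2$, condition (C$_p$) holds if $\sup_nE[M_n(f)^p]<\infty$ for every such $f$.
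\end{defn}

Both conditions pass from $(X_i)$ to $(G(X_i))$, for any measurable map $G$.

\begin{defn}
Let $r_1,r_2\ge0$ and $r=r_1+r_2\ge2$. Put $I_a=\{1,\ldots,[n\lambda]\}$ for $a\le r_1$, and $I_a=\{[n\lambda]+1,\ldots,n\}$ for $r_1<a\le r$. The U-statistic process of degree $(r_1,r_2)$ with bounded measurable kernel $h:S^r\to\R$ is
\[
 U_n(\lambda)=\sum h(X_{i_1},\ldots,X_{i_r}),
\]
where the sum runs over distinct indices $i_1\in I_1,\ldots,i_r\in I_r$.
\end{defn}

Degree $(1,1)$ gives \eqref{eq:U}, and degree $(r,0)$ gives one-sample statistics. Let $t_a=|I_a|/n$, and define random signed measures by
\[
 \alpha_a(f)=\frac1n\sum_{i\in I_a}\big(f(X_i)-F(f)\big).
\]
They depend on $n$ and $\lambda$, have total variation at most $2$, and $F+\alpha_a$ is a probability measure. For $J\subset\{1,\ldots,r\}$, let $h_J$ be obtained from $h$ by integrating the arguments outside $J$ with respect to $F$. Write $\theta=h_\emptyset$ and $h_a=h_{\{a\}}$. The remainder in Hoeffding's approximation is
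\[
 R_n(\lambda)=U_n(\lambda)-n^r\theta\prod_{a}t_a-n^r\sum_{a}\alpha_a(h_a)\prod_{b\ne a}t_b .
\]
Since $n^{-1}\sum_{i\in I_a}f(X_i)=t_aF(f)+\alpha_a(f)$, and only $O(n^{r-1})$ tuples contain a repeated index,
\begin{equation}\label{eq:R}
 \frac{R_n(\lambda)}{n^r}=\sum_{|J|\ge2}\ \prod_{b\notin J}t_b\int h_J\,d\bigotimes_{a\in J}\alpha_a+O(1/n)
\end{equation}
uniformly in $\lambda$. For degree $(1,1)$ the error term is absent. With the notation $h[\alpha,\beta]=\iint h(x,y)\,\alpha(dx)\beta(dy)$, we then have $R_n(\lambda)=n^2h[\alpha_1,\alpha_2]$.

\begin{defn}
We call $U_n$ \emph{asymptotically linear} if $\sup_\lambda|R_n(\lambda)|=o_P(n^{r-1}d_n)$.
\end{defn}

\subsection{A direct approach via multiscale expansion}
For $s>0$, let $C^s$ be the Banach space of functions on a cube whose derivatives of order $\lceil s\rceil-1$ exist and are H\"older continuous with exponent $s+1-\lceil s\rceil$. Define
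\begin{equation}\label{eq:s}
 s_*=\frac{(r-1)d}{p+2(r-1)}.
\end{equation}

\begin{thm}\label{thm:holder}
Let $S=[0,1]^d$ and $h\in C^s$. Assume either \textup{(C)}, in which case put $p=2$, or \textup{(C$_p$)} for some $p>2$. Then, for every $\kappa<\min(1+2/p,\,s/s_*)$,
\[
 \sup_\lambda|R_n(\lambda)|=O_P\big(n^r\delta_n^\kappa+n^{r-1}\big).
\]
In particular, $U_n$ is asymptotically linear if $s>s_*$.
\end{thm}

Neither the threshold nor the exponent $s/s_*$ can be improved.

\begin{thm}\label{thm:sharp}
Fix $d$, a degree $(r_1,r_2)$, $p\ge2$ and $0<D<1$, and let $d_n=n^{1-D/2}$. There is a strictly stationary ergodic sequence $(X_i)$, with the uniform distribution $F$ on $[0,1]^d$ as marginal, which has the following properties.
\begin{enumerate}
\item[(i)] Condition \textup{(C$_p$)} holds. Jointly for any finitely many bounded measurable $f$, the processes $W_n(f,\cdot)$ converge in distribution to $c(f)B_H$. Here $B_H$ is a fractional Brownian motion with $H=1-D/2$, and $c$ is a non-zero linear functional.
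\item[(ii)] For all $s>0$, $\kappa>s/s_*$ and $0<\lambda<1$, there is a symmetric kernel $h\in C^s$ such that $R_n(\lambda)$ is not $O_P(n^r\delta_n^\kappa)$.
\end{enumerate}
In particular, if $s<s_*$, then $(U_n(\lambda)-n^r\theta\prod_at_a)/(n^{r-1}d_n)$ fails to be tight for some $h\in C^s$.
\end{thm}

\begin{remark}
(i) Under (C), the threshold for \eqref{eq:U} is $d/4$. For every degree it is smaller than $d/2$, the critical smoothness for a H\"older ball to be a Donsker class.

(ii) If (C$_p$) holds for all $p$, every H\"older continuous kernel gives an asymptotically linear process, whatever its exponent, degree and dimension.

(iii) We do not decide the boundary case $s=s_*$.
\end{remark}

\subsection{An approach via Hilbert space embeddings}
We now consider degree $(1,1)$ on a general space $S$. The letters $u,v$ denote bounded measurable maps from $S$ into a separable real Hilbert space.

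\begin{defn}
The factorization norm of $h$ is
\[
 \|h\|_*=\inf\Big\{\sup_x\|u(x)\|\,\sup_y\|v(y)\|:\ h(x,y)=\langle u(x),v(y)\rangle\Big\},
\]
with $\inf\emptyset=\infty$. For $0<\delta\le1$, the modulus of $h$ at $F$ is
\[
 \omega_h(\delta)=\inf_u\ \sup_{\mu,\nu}\big|h[\mu-F,\nu-F]\big| .
\]
The infimum runs over all $u$ with $\sup_x\|u(x)\|\le1$, and the supremum over all probability measures $\mu,\nu$ with $\|\mu(u)-F(u)\|\le\delta$ and $\|\nu(u)-F(u)\|\le\delta$.
\end{defn}

The norm $\|\cdot\|_*$ is Grothendieck's norm $\gamma_2$; see Pisier (2012). The distance $\|\mu(u)-F(u)\|$ is a maximum mean discrepancy in the sense of Gretton et al.\ (2012). Thus $\omega_h(\delta)=o(\delta)$ is a form of Fr\'echet differentiability, with respect to a discrepancy that may depend on the scale. Given a factorization of $h$, we may normalize $u$ and $v$ and use the map $(u,v)/\sqrt2$. This shows that
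\begin{equation}\label{eq:omega}
 \omega_h(\delta)\le2\|h\|_*\,\delta^2 .
\end{equation}

\begin{thm}\label{thm:iff}
\textup{(i)} Under \textup{(C)}, for any bounded measurable kernel $h$, which may depend on $n$,
\[
 \sup_\lambda|R_n(\lambda)|=O_P\big(n^2\omega_h(\delta_n)\big).
\]
Now let $F$ be the uniform distribution on $S=[0,1]^d$, and let $h$ be a fixed continuous kernel.

\textup{(ii)} The process $U_n$ is asymptotically linear for all $(X_i)$ and $(d_n)$ satisfying \textup{(C)} if and only if $\omega_h(\delta)=o(\delta)$ as $\delta\to0$.

\textup{(iii)} We have $\sup_\lambda|R_n(\lambda)|=O_P(d_n^2)$ for all $(X_i)$ and $(d_n)$ satisfying \textup{(C)} if and only if $\|h\|_*<\infty$.
\end{thm}

The sequences used to prove necessity in (ii) and (iii) are not stationary.

The next theorem admits jumps. The $q$-variation of $f:\R\to\R$ is the supremum of $(\sum_i|f(x_i)-f(x_{i-1})|^q)^{1/q}$ over all finite increasing sequences $(x_i)$.

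\begin{thm}\label{thm:var}
Let $S=\R$, let every $X_i$ have distribution $F$, and assume \textup{(C)}. Let $h$ be bounded and measurable, and suppose that for some $q\ge1$ the $q$-variation of $h(\cdot,y)$ is bounded uniformly in $y$. Then
\[
 \sup_\lambda|R_n(\lambda)|=O_P\big(n^2\delta_n^{\min(2,4/q)}\log(1/\delta_n)\big).
\]
Hence $U_n$ is asymptotically linear if $q<4$. For every $q>4$ there are such a kernel and a stationary ergodic sequence satisfying \textup{(C)} for which it is not.
\end{thm}

These estimates carry limit theorems over from partial sums to $U_n$.

\begin{cor}
Suppose that $(W_n(f_l,\cdot))_{l\le k}$ converges in distribution to $(W(f_l,\cdot))_{l\le k}$ in $D([0,1],\R^k)$, for all $k$ and all bounded measurable $f_1,\ldots,f_k$. Let $h$ have degree $(1,1)$.

\textup{(i)} Suppose that Theorem~\ref{thm:holder} applies with $s>s_*$, or that Theorem~\ref{thm:var} applies with $q<4$, or that $\omega_h(\delta)=o(\delta)$. Then, in $D[0,1]$,
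\[
 \frac{U_n(\lambda)-[n\lambda](n-[n\lambda])\theta}{n\,d_n}\stackrel{\mathcal D}{\longrightarrow}
 (1-\lambda)W(h_1,\lambda)+\lambda\big(W(h_2,1)-W(h_2,\lambda)\big).
\]

\textup{(ii)} Suppose that $h(x,y)=\langle u(x),v(y)\rangle$ with bounded $u,v$, and that $u$ has relatively compact range. Let $u_l,v_l$ be the coordinates of $u,v$ in an orthonormal basis. Then, in $D[0,1]$,
\[
 \frac{R_n(\lambda)}{d_n^2}\stackrel{\mathcal D}{\longrightarrow}\sum_{l}W(u_l,\lambda)\big(W(v_l,1)-W(v_l,\lambda)\big),
\]
where the series converges uniformly in probability.
\end{cor}

\begin{proof}
The assumed convergence implies (C). Part (i) follows from asymptotic linearity and the continuous mapping theorem. In (ii), that theorem handles the kernel $\sum_{l\le K}u_l(x)v_l(y)$. By compactness, the kernel $e_K=\sum_{l>K}u_l(x)v_l(y)$ satisfies $\|e_K\|_*\to0$. Theorem~\ref{thm:iff}(i) and \eqref{eq:omega}, applied along arbitrary sequences $K_n\to\infty$, give
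\[
 \lim_{K\to\infty}\limsup_{n\to\infty}P\Big(\sup_\lambda|e_K[\alpha_1,\alpha_2]|>\varepsilon\delta_n^2\Big)=0\qquad(\varepsilon>0).
\]
By the portmanteau theorem, the partial sums of the limit series are therefore Cauchy in probability for the supremum norm. Now apply Theorem~3.2 of Billingsley (1999).
\end{proof}

\section{Criteria for the data and for the kernel}

For long-range dependent data, (C) can be checked from the bivariate distributions alone. From here on, $C$ denotes constants whose value may change.

\begin{prop}\label{prop:pair}
Let every $X_i$ have distribution $F$, and suppose that
\[
 |P(X_i\in A,\,X_{i+k}\in B)-F(A)F(B)|\le Ck^{-D}L(k)
\]
for all $i,k\ge1$ and all measurable $A,B$, where $0<D<1$ and $L$ is positive and slowly varying. Then \textup{(C$_2$)} holds with $d_n=n^{1-D/2}L(n)^{1/2}$.
\end{prop}

\begin{proof}
If $|f|\le1$, the covariance of $f(X_i)$ and $f(X_{i+k})$ is at most $4Ck^{-D}L(k)$ in absolute value. By Karamata's theorem, a sum of $l$ consecutive terms has variance $O(d_l^2)$. Each interval $\{1,\ldots,k\}$ is a union of dyadic intervals of different lengths. Hence
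\[
 d_n\|M_n(f)\|_2\le C\sum_{2^j\le n}(n2^{-j})^{1/2}d_{2^j}\le Cd_n,
\]
because $d_l/\sqrt l$ is regularly varying with positive index.
\end{proof}

For identically distributed data, a kernel can be approximated in the mean, provided that the error has an envelope with a controlled factorization norm.

\begin{prop}\label{prop:bracket}
Assume \textup{(C)}, and let every $X_i$ have distribution $F$. Suppose that $|h-g_n|\le w_n$ on $S_0\times S_0$, where $F(S_0)=1$, and that
\[
 \|g_n\|_*+\|w_n\|_*\le\Gamma_n,\qquad w_n[F,F]\le\eta_n .
\]
Then $\sup_\lambda|R_n(\lambda)|=O_P\big(n^2(\eta_n+\delta_n^2\Gamma_n)\big)$.
\end{prop}

\begin{proof}
Let $F_n$ be the empirical measure of $X_1,\ldots,X_n$. Then $|\alpha_a|\le\alpha_a+2F$ and $\alpha_a\le F_n$, and almost surely all these measures live on $S_0$. Therefore
\begin{align*}
 |(h-g_n)[\alpha_1,\alpha_2]|&\le w_n[\alpha_1+2F,\alpha_2+2F]\\
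 &\le w_n[\alpha_1,\alpha_2]+2w_n[F_n,F]+2w_n[F,F_n]+4w_n[F,F].
\end{align*}
The last three terms are nonnegative, do not depend on $\lambda$, and have total expectation at most $8\eta_n$. By Theorem~\ref{thm:iff}(i) and \eqref{eq:omega}, both $g_n[\alpha_1,\alpha_2]$ and $w_n[\alpha_1,\alpha_2]$ are $O_P(\delta_n^2\Gamma_n)$, uniformly in $\lambda$.
\end{proof}

\section{Examples}

\subsection{Examples of processes}

\subsubsection{Gaussian subordination}
Let $X_i=G(\xi_i)$ be real valued, where $(\xi_i)$ is a stationary standard Gaussian sequence with covariances $\gamma(k)=k^{-D}L(k)$. Let $H_k$ be the Hermite polynomials, and let $m$ be the smallest $k\ge1$ such that $E[1_{\{X_1\le x\}}H_k(\xi_1)]\ne0$ for some $x$. Assume $mD<1$.

Then $E[H_k(\xi_1)\mid X_1]=0$ for $1\le k<m$, so the left-hand side in Proposition~\ref{prop:pair} is at most $|\gamma(k)|^m$. By Taqqu (1975, 1979) and Dobrushin and Major (1979), the hypothesis of the Corollary holds with
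\[
 d_n^2=\operatorname{Var}\sum_{i\le n}H_m(\xi_i),\qquad W(f,\cdot)=\frac{E[f(X_1)H_m(\xi_1)]}{m!}\,Z_m,
\]
where $Z_m$ is the Hermite process of order $m$. This recovers the bounded variation theorem of Dehling, Rooch and Wendler (2017) without empirical process theory. Moreover, $F$ need not be continuous, and bounded variation in both arguments is relaxed to bounded $q$-variation, $q<4$, in one.

\subsubsection{Linear processes}
Let $X_i=\sum_{j\ge0}a_j\epsilon_{i-j}$, with $a_0=1$, $a_j=O(j^{-(1+D)/2})$ and $0<D<1$. Suppose the innovations are i.i.d.\ and centered, with finite variance and a density of bounded variation. For $|f|\le1$, the function $x\mapsto Ef(\epsilon_0+x)$ is Lipschitz, uniformly in $f$. So the martingale difference of $f(X_i)$ belonging to $\epsilon_{i-j}$ has $L^2$-norm at most $C|a_j|$. Covariances at lag $k$ are thus at most $C\sum_j|a_ja_{j+k}|=O(k^{-D})$, and Proposition~\ref{prop:pair} gives (C) with $d_n=n^{1-D/2}$.

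\subsubsection{Heavy-tailed renewal models}
Consider a stationary renewal sequence whose integer holding times $T_l$ satisfy $P(T_l>t)\sim t^{-b}$ for $l\ge2$, where $1<b<2$. Let $X_i=Y_l$ during the $l$-th holding interval, where the $Y_l$ are i.i.d.\ with law $F$ and independent of the renewals. With $d_n=n^{1/b}$, the functional stable limit theorem for independent summands gives
\[
 d_nM_n(f)\le\max_{k\le n}\Big|\sum_{l\le k}T_l\big(f(Y_l)-F(f)\big)\Big|=O_P(d_n).
\]
So (C) holds, although the variance of the partial sums has larger order than $d_n^2$. The finite-dimensional distributions of $W_n(f,\cdot)$ converge to those of a $b$-stable L\'evy process $Z$ (Taqqu and Levy, 1986). For an antisymmetric kernel as in part (i) of the Corollary, take $f=h_1=-h_2$. Then the finite-dimensional distributions of $U_n/(nd_n)$ converge to those of $Z(\lambda)-\lambda Z(1)$.

\subsubsection{Short memory}
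For a stationary sequence with summable strong mixing coefficients, the invariance principle holds for all bounded functions, with $d_n=\sqrt n$ (Doukhan, Massart and Rio, 1994). The Corollary thus applies under this mixing condition alone.

\subsection{Examples of kernels}

\subsubsection{Wilcoxon and robust score kernels}
The kernels $1_{\{x\le y\}}$ and $\Psi(x-y)$, with $\Psi$ of bounded variation, fall under Theorem~\ref{thm:var}. For identically distributed data satisfying (C), their remainder is $O_P(d_n^2\log(1/\delta_n))$, even in the presence of ties.

\subsubsection{Positive definite kernels}
A bounded continuous positive definite kernel on a separable metric space has $\|h\|_*=\sup_xh(x,x)$. For instance, the Gaussian kernel $\exp(-\|x-y\|^2)$ has remainder $O_P(d_n^2)$ under (C), also for data in a separable Hilbert space. If $S$ is compact, part (ii) of the Corollary applies.

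\section{Proofs}

\subsection{Auxiliary results}
The two lemmas below adapt classical functional analysis to our setting. The first is the uniform boundedness principle. The second combines the exhaustion argument of Nikishin (1970) with the truncation proof of Grothendieck's inequality; see Maurey (1974) and Diestel, Jarchow and Tonge (1995).

\begin{lem}\label{lem:baire}
Let $N_n$, $n\ge1$, be random continuous seminorms on a Banach space. If $N_n(f)=O_P(1)$ for every $f$, then for each $\varepsilon>0$ there is $K$ such that $P(N_n(f)>K\|f\|)\le\varepsilon$ for all $n$ and $f$. If $\sup_n\|N_n(f)\|_p<\infty$ for every $f$, then $\|N_n(f)\|_p\le K\|f\|$ for some $K$ and all $n$ and $f$.
\end{lem}

\begin{proof}
The sets $\{f:\sup_nP(N_n(f)>k)\le\varepsilon/2\}$, $k\ge1$, cover the space and are closed by Fatou's lemma. By Baire's theorem, one of them contains a closed ball, with center $f_0$ and radius $\rho$, say. Now use $\rho N_n(f)\le N_n(f_0+\rho f)+N_n(f_0)$ for $\|f\|\le1$. The second claim follows in the same way from the sets $\{f:\sup_n\|N_n(f)\|_p\le k\}$.
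\end{proof}

\begin{lem}\label{lem:hilbert}
Assume \textup{(C)}. For each $n$, let $\alpha$ be one of the measures $\alpha_a$, evaluated at an arbitrary random $\lambda$. For each $\varepsilon>0$ there are a constant $K$ and events $\Omega_n$ with $P(\Omega_n)\ge1-\varepsilon$ such that
\[
 E\big[1_{\Omega_n}\|\alpha(u)\|^{1/2}\big]\le K\delta_n^{1/2}
\]
for all $n$ and all measurable maps $u$ into the unit ball of a separable Hilbert space.
\end{lem}

\begin{proof}
We have $|\alpha(f)|\le2\delta_nM_n(f)$. By Lemma~\ref{lem:baire}, there is $A=C\delta_n$ such that
\begin{equation}\label{eq:unif}
 P(|\alpha(f)|>A)\le\varepsilon/2\qquad\text{whenever }\|f\|_\infty\le1 .
\end{equation}

We first treat scalar functions. Call an event $B$ bad if $P(B)>0$ and there is an $f$ with $\|f\|_\infty\le P(B)$ and $|\alpha(f)|>A$ on $B$. Take a maximal family of disjoint bad events $B_l$, with associated functions $f_l$. The family is countable, and $\|\sum_l\sigma_lf_l\|_\infty\le1$ for all signs $\sigma_l=\pm1$. Choose the signs independently at random. On $B_l$, at least one of the two values of $\sigma_l$ gives $|\alpha(\sum_j\sigma_jf_j)|>A$, whatever the other signs are. So \eqref{eq:unif} and Fubini's theorem yield $P(\bigcup_lB_l)\le\varepsilon$. Let $\Omega_n$ be the complement of this union.

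If $\|f\|_\infty\le1$, the event $\Omega_n\cap\{|\alpha(f)|>t\}$ has probability less than $A/t$. Otherwise it would be bad, with the function $Af/t$, contradicting maximality. Integrating this tail bound gives
\begin{equation}\label{eq:half}
 E\big[1_{\Omega_n}|\alpha(f)|^{1/2}\big]\le2(A\|f\|_\infty)^{1/2}.
\end{equation}

Now let $V\le\sqrt2$ be the supremum over $u$ of the expectation in the lemma. By monotone convergence, it suffices to take the supremum over finite-dimensional $u$. For such a $u$ and an auxiliary standard normal vector $\zeta$, write
\[
 \langle\zeta,u(x)\rangle=f_\zeta(x)+v(x)(\zeta),
\]
where $f_\zeta$ is the left-hand side clipped to $[-T,T]$. Then $v$ is a measurable map into $L^2$ of the law of $\zeta$. Its norm is at most $\eta=\|(|\zeta_1|-T)_+\|_2$. With $c=E|\zeta_1|^{1/2}$,
\[
 c\,\|\alpha(u)\|^{1/2}=E_\zeta|\langle\zeta,\alpha(u)\rangle|^{1/2}\le E_\zeta|\alpha(f_\zeta)|^{1/2}+\|\alpha(v)\|^{1/2}.
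\]
By \eqref{eq:half}, $cV\le2(AT)^{1/2}+\eta^{1/2}V$. It remains to choose $T$ so large that $\eta^{1/2}\le c/2$.
\end{proof}

Since $\lambda$ may be random, we can apply the lemma at a point where $|R_n|$ attains its maximum. For this reason no maximal inequality for U-statistics is needed.

\subsection{Proof of Theorem \ref{thm:holder}}
Evaluate all $\alpha_a$ at the smallest maximizer of $|R_n|$, and write $\delta=\delta_n$. Consider one term of \eqref{eq:R}. After relabelling, $J=\{1,\ldots,k\}$ with $2\le k\le r$, and $g=h_J$ belongs to $C^s$.

Partition $[0,1]^d$ into $N=2^{jd}$ dyadic cubes. For fixed $x_1$, and on each product of such cubes, let $T_jg$ be the Taylor polynomial of $g$ in $(x_2,\ldots,x_k)$ of degree $\lceil s\rceil-1$, taken at a corner. Then $\|g-T_jg\|_\infty\le CN^{-s/d}$. Put $g_0=T_0g$ and $g_j=T_jg-T_{j-1}g$.

Let $(\phi_c)$ list the functions $1_Q(x)(2^j(x-x_Q))^\nu$, where $Q$ is one of the cubes, $x_Q$ is its corner, and $\nu$ is a multi-index with $|\nu|<s$. There are at most $CN$ of them, and $\sum_c|\phi_c|\le C$. As all norms on polynomials of bounded degree are equivalent,
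\[
 g_j=\sum_{\mathbf c=(c_2,\ldots,c_k)}b_{\mathbf c}(x_1)\phi_{c_2}(x_2)\cdots\phi_{c_k}(x_k),\qquad\|b_{\mathbf c}\|_\infty\le CN^{-s/d}.
\]
Define
\[
 A_j=\Big(\sum_{\mathbf c}|\alpha_1(b_{\mathbf c})|^p\Big)^{1/p},\qquad B_{j,a}=\Big(\sum_c\alpha_a(\phi_c)^2\Big)^{1/2}.
\]
The vector $(\alpha_a(\phi_c))_c$ has $\ell^1$-norm at most $C$. By interpolation, its $\ell^{p/(p-1)}$-norm is at most $CB_{j,a}^{2/p}$. H\"older's inequality gives
\begin{equation}\label{eq:level}
 \Big|\int g_j\,d\bigotimes_{a\le k}\alpha_a\Big|\le CA_j\prod_{a=2}^kB_{j,a}^{2/p}.
\end{equation}

Let $s_k$ be given by \eqref{eq:s} with $k$ in place of $r$, so that $s_k\le s_*$. Choose $j_0$ with
\[
 N_0:=2^{j_0d}\asymp\delta^{-d/s_k}=\delta^{-2-p/(k-1)}.
\]
Fix $\eta>0$. We claim that, with probability tending to one,
\begin{equation}\label{eq:AB}
 B_{j,a}\le\delta^{1-\eta},\qquad A_j\le\delta^{1-\eta}N^{(k-1)/p-s/d}\qquad(j\le j_0,\ 2\le a\le k).
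\end{equation}
For $B_{j,a}$, apply Lemma~\ref{lem:hilbert} to $u=(\phi_c)_c$, whose norm is bounded. For $A_j$ with $p=2$, apply it to $u=(b_{\mathbf c})_{\mathbf c}$, whose norm is at most $CN^{(k-1)/2-s/d}$. For $p>2$, Lemma~\ref{lem:baire} gives $\|A_j\|_p\le C\delta N^{(k-1)/p-s/d}$. By Markov's inequality, each bound in \eqref{eq:AB} fails, within the events of Lemma~\ref{lem:hilbert}, with probability $O(\delta^{\eta/2})$. There are $O(\log(1/\delta))$ bounds, and $\varepsilon$ in that lemma is arbitrary. This proves the claim.

Under \eqref{eq:AB}, the right-hand side of \eqref{eq:level} is at most
\[
 C\delta^{-k\eta}\cdot N^{-s/d}\,\delta\,(\delta^2N)^{(k-1)/p}.
\]
This is monotone in $N$. The factor after the dot equals $\delta^{1+2(k-1)/p}$ at $N=1$, and is of order $\delta^{s/s_k}$ at $N=N_0$. The contribution of $g-T_{j_0}g$ is at most $CN_0^{-s/d}\le C\delta^{s/s_k}$. Summing over $j\le j_0$ bounds the term by
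\[
 C\delta^{-k\eta}\log(1/\delta)\big(\delta^{1+2/p}+\delta^{s/s_*}\big).
\]
As $\eta$ is arbitrary, the theorem follows from \eqref{eq:R}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:sharp}}
We first construct a random perturbation of the uniform density which has little effect on the mean of any fixed function, but is detected by a fixed kernel.

\begin{lem}\label{lem:plant}
For all large $k$ that are $d$-th powers, there are a random step function $\psi$ on $[0,1]^d$, with finitely many possible realizations, and a smooth symmetric kernel $g$ with $r$ arguments, such that:
\begin{enumerate}
\item[(a)] $\psi\ge-1$, $\int\psi=0$, $E\psi=0$, and $\|\int f\psi\|_p\le Ck^{-1/2}\|f\|_\infty$ for all bounded measurable $f$;
\item[(b)] $\int g\,\psi^{\otimes r}\ge2^{-r-1}$ with probability at least $1/2$;
\item[(c)] $\|g\|_\infty\le C$, and $\|g\|_{C^s}\le k^{s/(2s_*)+o(1)}$ for each $s>0$.
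\end{enumerate}
\end{lem}

\begin{proof}
Let $Q$ be a $d$-th power with $Q^{r-1}\asymp k^{p/2}\log k$. Put $N=kQ$ and $M=\lceil k^{p/2}\rceil Q$. Divide $[0,1]^d$ into $N$ equal cubes, and arrange them in $k$ groups of $Q$ cubes. For $m\le M$, let $S_m$ be a union of one cube from each group, all choices being uniform and independent. Let $\mu_m$ be the uniform distribution on $S_m$, and let $\bar\mu=M^{-1}\sum_m\mu_m$. We show that three properties hold with probability tending to one.

First, $\bar\mu\le2F$. Indeed, each cube is chosen a binomial number of times with mean $M/Q\ge k$. By Chernoff's bound, the property fails with probability at most $Ne^{-k/3}$.

Second,
\begin{equation}\label{eq:moment}
 \frac1M\sum_m|\mu_m(f)-F(f)|^p\le Ck^{-p/2}\qquad\text{for all }|f|\le1 .
\end{equation}
The left-hand side is a convex function of the cube averages of $f$. So it suffices to consider the $2^N$ functions that equal $\pm1$ on each cube. For such an $f$, the variables $Y_m=\mu_m(f)-F(f)$ are independent, $|Y_m|\le2$, and $P(|Y_m|>y)\le2e^{-ky^2/2}$ by Hoeffding's inequality. With $\vartheta=2^{-p}k$ we have $\vartheta|Y_m|^p\le kY_m^2/4$, and hence
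\[
 Ee^{\vartheta|Y_m|^p}\le1+\vartheta E\big[|Y_m|^pe^{kY_m^2/4}\big]\le\exp(C\vartheta k^{-p/2}).
\]
Thus $\sum_m|Y_m|^p\le CMk^{-p/2}+N/\vartheta$, except with probability $e^{-N}$. Since $N/\vartheta\le2^pMk^{-p/2}$, a union bound proves \eqref{eq:moment}.

Third, let $A=\bigcup_mS_m^r$. For a proper subset $J$ of $\{1,\ldots,r\}$, let $\nu_{m,J}$ be the product measure with factors $\mu_m$ in the positions $J$ and $F$ elsewhere. Draw a point from $\nu_{m,J}$. It lies in $S_m^r$ with probability at most $1/Q$. Its $r$ components belong to distinct groups, except with probability at most $r^2/k$. In that case it lies in $S_{m'}^r$ with probability $Q^{-r}$, for each $m'\ne m$. Therefore
\[
 E\,\nu_{m,J}(A)\le1/Q+r^2/k+MQ^{-r}\longrightarrow0 .
\]
By Markov's inequality, with probability tending to one, $\sum_J\nu_{m,J}(A)\le2^{-r-1}$ for at least half of the indices $m$.

Fix sets $S_m$ with all three properties. For the indices just mentioned, expanding the product and using $\bar\mu\le2F$ gives
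\[
 (\mu_m-\bar\mu)^{\otimes r}(A)\ge1-2^r\sum_J\nu_{m,J}(A)\ge1/2 .
\]
Let $\psi$ be the density of $(\mu_m-\bar\mu)/2$, with $m$ chosen uniformly. Then (a) follows from $\bar\mu\le2F$, \eqref{eq:moment} and the triangle inequality.

For each cube $c$, let $\chi_c$ be a rescaled copy of a fixed smooth bump, supported inside $c$ and with average $1$ over $c$. Let $g$ be the sum of $\prod_a\chi_{c_a}(x_a)$ over all $c_1\times\cdots\times c_r\subset A$. Then $\int g\,\psi^{\otimes r}=\int_A\psi^{\otimes r}$, which gives (b). Finally, $\|g\|_\infty\le C$ and $\|g\|_{C^s}\le C_sN^{s/d}$, and $N=k^{d/(2s_*)+o(1)}$. This gives (c).
\end{proof}

\emph{Construction of the process.} For $j\ge1$, take $\psi_j$ and $g_j$ from the lemma with $k=k_j\ge2^{2^j}$, and put $n_j=[k_j^{1/D}]$. Let $T$ be uniform on $\{0,1/r,\ldots,1\}$ and independent of $\psi_j$. Consider the stationary Markov chain that, at each step, keeps its state with probability $1-1/n_j$ and otherwise draws a fresh copy of $(T,\psi_j)$. Let $\eta_{j,i}$ be the function $T\psi_j$ at time $i$. Further, let
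\[
 \eta_{0,i}(x)=(2x^{(1)}-1)\sin\xi_i ,
\]
where $x^{(1)}$ is the first coordinate and $(\xi_i)$ is standard fractional Gaussian noise with $H=1-D/2$. We take these sequences independent, and call their collection the environment.

Given the environment, let the $X_i$ be independent with densities
\[
 \sum_{j\ge0}2^{-j-1}(1+\eta_{j,i}).
\]
Each $X_i$ is uniform, because $E\eta_{j,i}=0$. The sequence is a factor of a product of independent stationary sequences that are mixing in the sense of ergodic theory. So it is stationary and ergodic.

\emph{Proof of (i).} Let $|f|\le1$. The partial sum $\sum_{i\le l}(f(X_i)-F(f))$ equals
\[
 \sum_{j\ge0}2^{-j-1}\sum_{i\le l}\int f\eta_{j,i}
\]
plus a sum of bounded, conditionally independent, conditionally centered variables. The maximum of the latter over $l\le n$ has $L^p$-norm $O(\sqrt n)=o(d_n)$.

Fix $j\ge1$. The fresh draws cut $\{1,\ldots,n\}$ into intervals, of lengths $\ell_1,\ell_2,\ldots$, say. The values of $\int f\eta_{j,i}$ on different intervals are independent and centered, and the maximal partial sum occurs at the end of an interval. The interval containing a given $i$ has length at most $n$, and at most a sum of two geometric variables with mean $n_j$. Summing over $i$ gives $\|\sum\ell_c^2\|_{p/2}\le Cn\min(n,n_j)$. Apply the inequalities of Doob and Marcinkiewicz--Zygmund conditionally on the intervals. Together with (a), they yield
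\[
 \Big\|\max_{l\le n}\Big|\sum_{i\le l}\int f\eta_{j,i}\Big|\Big\|_p\le Ck_j^{-1/2}\big(n\min(n,n_j)\big)^{1/2}.
\]
Since $\min(n,n_j)\le n^{1-D}k_j$, this is at most $Cd_n$ for all $j$. For fixed $j$ it is $o(d_n)$. By dominated convergence, the terms with $j\ge1$ contribute $o(d_n)$ in $L^p$.

The sine has Hermite rank one. So $d_n^{-1}\sum_{i\le[n\lambda]}\sin\xi_i$ converges in distribution to $e^{-1/2}B_H$ (Taqqu, 1975). Its supremum norm is tight, and is a $1$-Lipschitz function of an underlying standard normal vector, because $\sum_{i,l\le n}|E\xi_i\xi_l|=d_n^2$. By Gaussian concentration it is bounded in $L^p$. This proves (i), with $c(f)=\frac12e^{-1/2}\int f(x)(2x^{(1)}-1)\,dx$.

\emph{Proof of (ii).} Take $n=n_j$ and the kernel $g_j$. With probability at least $1/6$, the $j$-th chain makes no fresh draw at times $2,\ldots,n$, and its state $(T,\psi_j)$ satisfies (b). Condition on this event, on $\psi_j$, and on the other sequences of the environment. Then $T$ is still uniform.

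The conditional mean of $n^{-r}R_n(\lambda)$ given the environment is now a polynomial of degree $r$ in $T$. The linear part of the Hoeffding decomposition does not affect its leading coefficient, since $r\ge2$. By (b), that coefficient is at least $c_12^{-rj}$, where $c_1>0$ does not depend on $j$. Taking the $r$-th finite difference shows that, at one of the $r+1$ values of $T$, the polynomial has modulus at least $2c_22^{-rj}$, with $c_2>0$.

Changing one observation changes $n^{-r}R_n(\lambda)$ by $O(1/n)$. So its conditional variance is $O(1/n)$, by the Efron--Stein inequality. Hence, for large $j$,
\begin{equation}\label{eq:lower}
 P\big(n_j^{-r}|R_{n_j}(\lambda)|>c_22^{-rj}\big)\ge\frac1{7(r+1)} .
\end{equation}

Suppose that $R_n(\lambda)=O_P(n^r\delta_n^\kappa)$ for every symmetric $h\in C^s$. Apply Lemma~\ref{lem:baire} on this Banach space, with $\varepsilon=1/(8(r+1))$. Together with \eqref{eq:lower} and (c), it gives
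\[
 c_22^{-rj}\le K\delta_{n_j}^\kappa\|g_j\|_{C^s}\le k_j^{(s/s_*-\kappa)/2+o(1)}.
\]
This is impossible, as $\kappa>s/s_*$ and $2^j=k_j^{o(1)}$. For the last assertion of the theorem, take $\kappa=1$ and note that the linear part is $O_P(n^{r-1}d_n)$ by (i). \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:iff}}
\emph{Upper bound.} For any probability measure $\mu$, the measure $F+\delta(\mu-F)/2$ satisfies the constraint in the definition of $\omega_h(\delta)$, for every $u$. So $\omega_h(\delta_n)=0$ implies $R_n\equiv0$. Otherwise, choose $u_n$ for which the supremum in that definition is at most $2\omega_h(\delta_n)$. Evaluate $\alpha_1,\alpha_2$ at a maximizer of $|R_n|$. By Lemma~\ref{lem:hilbert},
\[
 K_n:=1+\delta_n^{-1}\big(\|\alpha_1(u_n)\|+\|\alpha_2(u_n)\|\big)=O_P(1).
\]
The measures $F+\alpha_a/K_n$ are probability measures and satisfy the constraint. Hence $|h[\alpha_1,\alpha_2]|\le2K_n^2\omega_h(\delta_n)$. This proves (i). With \eqref{eq:omega}, it also proves sufficiency in (ii) and (iii).

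\emph{A least favourable pair of distributions.} Let $h$ be continuous, $F$ uniform, and $\omega=\omega_h(\delta)>0$. We use a minimax argument, of the kind behind Pietsch's domination theorem, to find a random pair $(\mu,\nu)$ of probability measures with
\begin{equation}\label{eq:pair}
\begin{gathered}
 |h[\mu-F,\nu-F]|\ge\omega/2\quad\text{almost surely},\\
 E\big[(\mu(f)-F(f))^2+(\nu(f)-F(f))^2\big]\le3\delta^2\quad\text{for all }|f|\le1 .
\end{gathered}
\end{equation}

Partition $S$ into cubes so small that $h$ oscillates by at most $\omega/16$ on each product of two of them. Let $\mathcal F$ be the finite set of functions that equal $\pm1$ on each cube. Let $\mathcal B$ be the set of pairs $(\mu,\nu)$ that have constant densities on the cubes and satisfy the first line of \eqref{eq:pair}.

Given a probability vector $(\pi_f)_{f\in\mathcal F}$, the map $u=(\sqrt{\pi_f}\,f)_{f\in\mathcal F}$ has norm one. So there are $\mu,\nu$ with $|h[\mu-F,\nu-F]|\ge3\omega/4$ and
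\[
 \sum_f\pi_f\big[(\mu(f)-F(f))^2+(\nu(f)-F(f))^2\big]\le2\delta^2 .
\]
Spreading $\mu$ and $\nu$ uniformly within each cube leaves this sum unchanged, and changes $h[\mu-F,\nu-F]$ by at most $\omega/4$. Thus we may take $(\mu,\nu)\in\mathcal B$. By the minimax theorem, some finitely supported distribution on $\mathcal B$ satisfies the second line of \eqref{eq:pair} for all $f\in\mathcal F$. By convexity, that line holds for all $|f|\le1$.

\emph{Construction of the sequence.} Let $d_n=n^{4/5}$, so that $n^{-1/2}=o(\delta_n^2)$. Take any even integers $n_j\ge4$ with $n_j\ge n_{j-1}^2$ and $\omega_h(\delta_{n_j})>0$, where $n_0=0$. Draw independent pairs $(\mu_j,\nu_j)$ as in \eqref{eq:pair}, with $\delta=\delta_{n_j}$. Given these, let the $X_i$ be independent, with law $\mu_j$ for $n_{j-1}<i\le n_j/2$ and law $\nu_j$ for $n_j/2<i\le n_j$. For $|f|\le1$ and $n_{j-1}<n\le n_j$, Doob's inequality and \eqref{eq:pair} give
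\[
 d_n\|M_n(f)\|_2\le C\Big(\sqrt n+\sum_{l<j}d_{n_l}+n\delta_{n_j}\Big)\le Cd_n .
\]
So (C) holds.

Now let $n=n_j$. The first $n_{j-1}\le\sqrt n$ observations contribute $O(n^{-1/2})$ to $n^{-2}R_n(1/2)$, and the conditional variance of this quantity is $O(1/n)$. It follows that
\[
 n^{-2}|R_n(1/2)|=\tfrac14|h[\mu_j-F,\nu_j-F]|+O_P(n^{-1/2})\ge\tfrac18\omega_h(\delta_n)-o_P(\delta_n^2).
\]
The function $\omega_h$ is nondecreasing. If it is not $o(\delta)$, we can therefore choose the $n_j$ so that $\omega_h(\delta_{n_j})/\delta_{n_j}$ stays away from zero. This proves necessity in (ii). In the same way, the bound in (iii) forces $\omega_h(\delta)=O(\delta^2)$.

\emph{Factorization.} It remains to show that $\omega_h(\delta)=O(\delta^2)$ implies $\|h\|_*<\infty$. Choose maps $u_\delta$ for which the supremum in the definition of $\omega_h(\delta)$ is at most $C\delta^2$. Let $V$ be the space of dyadic step functions with integral zero, regarded as signed measures. For non-zero $\alpha\in V$, put
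\[
 t=\delta/(\|\alpha(u_\delta)\|+\delta\|\alpha\|_\infty).
\]
Then $F+t\alpha$ is a probability measure satisfying the constraint. Hence, for $\alpha,\beta\in V$,
\[
 |h[\alpha,\beta]|\le C\big(\|\alpha(u_\delta)\|+\delta\|\alpha\|_\infty\big)\big(\|\beta(u_\delta)\|+\delta\|\beta\|_\infty\big).
\]
The space $V$ has countable dimension. So, along a sequence $\delta\to0$, the seminorms $\|\alpha(u_\delta)\|$ converge on $V$ to a Hilbertian seminorm, which is at most $\|\alpha\|_1$. Let $\mathcal H$ be the associated separable Hilbert space. By the last display, $h[\alpha,\beta]=\langle\alpha,T\beta\rangle$ for a bounded operator $T$ on $\mathcal H$. Let $\Pi$ be the projection onto the closure of its range.

Put $h^\circ(x,y)=h(x,y)-h_1(x)-h_2(y)+\theta$. Let $\beta_{x,j}\in V$ be the uniform distribution on the dyadic cube of order $j$ containing $x$, minus $F$. These elements have norm at most $2$ in $\mathcal H$. By continuity of $h$, for $\alpha\in V$,
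\[
 \langle\alpha,T\beta_{y,j}\rangle\to\int h^\circ(x,y)\,\alpha(dx),\qquad
 \langle\beta_{x,j},T\alpha\rangle\to\int h^\circ(x,y)\,\alpha(dy).
\]
So the weak limits $v(y)=\lim_jT\beta_{y,j}$ and $u(x)=\lim_j\Pi\beta_{x,j}$ exist. They are bounded and measurable, and
\[
 \langle u(x),v(y)\rangle=\lim_j\langle\beta_{x,j},v(y)\rangle=h^\circ(x,y).
\]
Since $h-h^\circ$ is a sum of bounded functions of one variable, $\|h\|_*<\infty$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:var}}
The $q$-variation decreases in $q$, so we may assume $q\ge2$. We also assume that each $h(\cdot,y)$ has $q$-variation at most $1$. Put $\tau=\delta_n^{4/q}$.

Using quantiles, partition $\R$ into at most $2^\ell$ intervals $I$, with $\ell=O(\log(1/\delta_n))$, each of which is a single point or satisfies $F(I)\le\tau^q$. Choose a point in each interval. Let $o_I(y)$ be the oscillation of $h(\cdot,y)$ on $I$. Then $\sum_Io_I(y)^q\le1$. The functions $o_I$ are universally measurable, hence Borel on a Borel set $S_0$ with $F(S_0)=1$, which we choose independent of $n$. We set them to zero outside $S_0$.

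Group consecutive intervals into a binary tree of blocks of depth $\ell$. For a block $B$, let $x_B$ be the point chosen in its leftmost interval. If $B$ has parent $B'$, put $b_B(y)=h(x_B,y)-h(x_{B'},y)$. On each level, the non-zero $b_B(y)$ are increments over disjoint ranges. So the sum of $|b_B(y)|^q$ over one level is at most $1$. By telescoping, for $y\in S_0$,
\[
 \Big|h(x,y)-h(x_\R,y)-\sum_B1_B(x)b_B(y)\Big|\le\sum_I1_I(x)o_I(y),
\]
where $B$ runs over the levels $1,\ldots,\ell$. Define
\begin{align*}
 g_n(x,y)&=h(x_\R,y)+\sum_B1_B(x)\,b_B(y)1_{\{|b_B(y)|>\tau\}},\\
 w_n(x,y)&=(\ell+1)\tau+\sum_I1_I(x)\,o_I(y)1_{\{o_I(y)>\tau\}} .
\end{align*}
Then $|h-g_n|\le w_n$ on $S_0\times S_0$.

On each level, the vector $(1_B(x))_B$ has norm $1$, and the vector of retained coefficients has norm at most $\tau^{1-q/2}$. The same is true of the sum in $w_n$. Therefore
\[
 \|g_n\|_*+\|w_n\|_*\le C\ell\,\tau^{1-q/2}.
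\]
Since $o_I=0$ when $I$ is a single point, we also have
\[
 w_n[F,F]\le(\ell+1)\tau+\tau^q\tau^{1-q}=(\ell+2)\tau .
\]
As $\delta_n^2\tau^{1-q/2}=\tau$, Proposition~\ref{prop:bracket} gives $\sup_\lambda|R_n(\lambda)|=O_P(n^2\ell\tau)$, as claimed.

Finally, let $q>4$. Apply Theorem~\ref{thm:sharp} with $d=1$, degree $(1,1)$, $p=2$ and $s=1/q<1/4$. Extend the resulting kernel to $\R^2$ by projecting both arguments onto $[0,1]$. Being H\"older continuous with exponent $1/q$ on the square, it has uniformly bounded $q$-variation, and its U-statistic process is not asymptotically linear. \hfill$\Box$

\end{document}
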